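\documentclass[11pt]{article}
\usepackage{geometry,booktabs,bm,amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\rv}{\bm}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\model}{\mathcal M}
\DeclareMathOperator{\CB}{CB}
\DeclareMathOperator{\Uplift}{Uplift}

\title{Uplift curve and causal profit: a counting proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uplift curve is the usual tool for evaluating a model that selects individuals for a treatment. Verhelst, Petit, Verbeke and Bontempi justified its use with a limit theorem: under unitary costs and benefits, the normalized curve converges in probability to the causal profit of the campaign. We give a short proof of this theorem under the same hypotheses. At a suitable random position, every count in the curve is binomial, and moving to the prescribed position changes each count by a negligible amount. The only limit theorem needed is the law of large numbers for coin flips. The argument also gives almost sure convergence, an error bound for finite test sets, and the convergence of the cost-sensitive profit curve, which those authors left open.
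\end{abstract}

\paragraph{Keywords:} Uplift curve, Causal profit, Consistency, Randomized experiments

\section{Introduction}
A company that can contact only a fraction of its customers usually ranks them with a model and targets the top of the list. To evaluate the ranking, it takes data from a randomized experiment and compares the treated and control outcome rates among the highest-ranked customers. This comparison is the uplift curve. It is a sound basis for decisions only if it estimates what the campaign would earn.

\citet{verhelst} formalize these earnings as the \emph{causal profit}. Their main convergence result, Theorem~3 in their paper, identifies the causal profit as the limit of the normalized uplift curve. The obstacle is that sorting makes the samples dependent. They address it through five auxiliary statements, which cover two conditional distributions, the convergence of an empirical quantile, an inverse binomial moment, and the mean and variance of a ratio of counts.

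We show that none of these computations is needed. If the sorted list is cut at the population threshold instead of at a fixed rank, then each sample is selected according to its own score, and the dependence disappears. The two cuts give two initial segments of the same list, so they differ by exactly as many samples as their lengths do. Comparing nested samples in this way is a known device in sampling theory \citep{hajek} and in ranking \citep{kar}. Our contribution is to reduce the whole theorem to it. Specifically, we provide:
\begin{itemize}
    \item A proof of the convergence theorem directly from the definitions, with no auxiliary lemma (Section~\ref{sec:main}).
    \item An error bound of order $N^{-1/2}$ for a test set of size $N$, which does not depend on the distribution of the scores or the outcomes (Section~\ref{sec:finite}).
    \item The convergence of the empirical profit curve for any integrable costs and benefits, after a correction of its sign (Section~\ref{sec:cost}).
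\end{itemize}

Section~\ref{sec:background} recalls the definitions, and Section~\ref{sec:results} contains the results and the main proof. We discuss the hypotheses in Section~\ref{sec:discussion}, compare with earlier work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}. The two extensions, on which the main proof does not rely, are proved in Appendix~\ref{sec:appendix}.

\section{Background}
\label{sec:background}
The setting and the definitions in this section are those of \citet{verhelst}.

\subsection{Notation}
Random variables are written in bold, and $\I[A]$ is the indicator of $A$. An individual has features $\rv x$, potential outcomes $\rv y_0,\rv y_1\in\{0,1\}$ and a treatment $\rv t\in\{0,1\}$. The observed outcome $\rv y$ equals $\rv y_t$ when $\rv t=t$. The treatment is \emph{randomized}: it is independent of $(\rv x,\rv y_0,\rv y_1)$, and $p_t=P(\rv t=t)>0$ for $t=0,1$. We write $S_t(x)=P(\rv y_t=1\mid\rv x=x)$. As in churn prevention, $\rv y=1$ is the outcome to be avoided.

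A model trained on a data set $D_{\mathrm{tr}}$ gives the real score $\model(x)$ to the features $x$. The training set is held fixed, so we omit it from the notation. The score $\model(\rv x)$ is assumed to have a continuous distribution function. For a treatment rate $\rho\in(0,1)$, the threshold and the event of being targeted are
\[
    \tau=\inf\,\{u:P(\model(\rv x)\ge u)=\rho\},
    \qquad T=\{\model(\rv x)\ge\tau\}.
\]
The function $u\mapsto P(\model(\rv x)\ge u)$ is continuous, with limits $1$ and $0$. The set defining $\tau$ is thus nonempty, closed and bounded, so it contains its infimum, and
\begin{equation}
    \label{eq:rho}
    P(T)=\rho.
\end{equation}

\subsection{Uplift curve}
\begin{definition}
    \label{def:uplift}
    Draw a test set of $N$ independent copies of $(\rv x,\rv y,\rv t)$, and number them $(\rv x^{(i)},\rv y^{(i)},\rv t^{(i)})$, $i=1,\dots,N$, from the highest score to the lowest. For $0\le j\le N$ and $t=0,1$, set
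    \[
        \rv n_t(j)=\sum_{i=1}^j\I[\rv t^{(i)}=t],\qquad
        \rv r_t(j)=\sum_{i=1}^j\I[\rv t^{(i)}=t,\ \rv y^{(i)}=1].
    \]
    With the convention $0/0=0$, the \emph{uplift curve} is
    \[
        \Uplift(j)=j\left(\frac{\rv r_0(j)}{\rv n_0(j)}-\frac{\rv r_1(j)}{\rv n_1(j)}\right).
    \]
\end{definition}

\subsection{Measure of profit}
Let $\CB_{yt}(x)$ be the net benefit obtained from an individual with features $x$, outcome $y$ and treatment $t$. The expected profit of giving treatment $t$ to this individual is
\[
    \pi_t(x)=\CB_{0t}(x)(1-S_t(x))+\CB_{1t}(x)S_t(x).
\]
\begin{definition}
    \label{def:profit}
    The \emph{causal profit} is the profit of treating exactly the targeted individuals, minus the profit of treating nobody:
    \[
        \Pi(\rho)=\rho\,\E[\pi_1(\rv x)\mid T]+(1-\rho)\,\E[\pi_0(\rv x)\mid T^c]-\E[\pi_0(\rv x)].
    \]
\end{definition}
\begin{definition}
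    The \emph{unitary value assumption} holds if $\CB_{0t}(x)=1$ and $\CB_{1t}(x)=0$ for all $x$ and $t$.
\end{definition}

\section{Convergence to the measure of profit}
\label{sec:results}
We first prove the convergence of the uplift curve. We then quantify it, and finally remove the unitary value assumption.

\subsection{Convergence of the uplift curve}
\label{sec:main}
\begin{theorem}[{\citealp[Theorem~3]{verhelst}}]
    \label{thm:main}
    Suppose that the treatment is randomized, that $\model(\rv x)$ has a continuous distribution function, and that the unitary value assumption holds. Fix $\rho\in(0,1)$ and let $k=\lceil N\rho\rceil$. Then, as $N\to\infty$,
    \[
        \frac1N\Uplift(k)\longrightarrow\Pi(\rho)\quad\text{in probability.}
    \]
\end{theorem}
\begin{proof}
    Since $P(T)=\rho$, Definition~\ref{def:profit} reads
    \begin{equation}
        \label{eq:profit}
        \Pi(\rho)=\E\big[\pi_1(\rv x)\I[T]\big]-\E\big[\pi_0(\rv x)\I[T]\big].
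    \end{equation}
    Here $\pi_t=1-S_t$, so $\Pi(\rho)=q_0-q_1$, where $q_t=\E[S_t(\rv x)\I[T]]=P(T,\ \rv y_t=1)$.

    Let $\rv m$ be the number of test samples with a score of at least $\tau$. These samples are exactly the first $\rv m$ of the sorted list. Hence $\rv m$, $\rv n_t(\rv m)$ and $\rv r_t(\rv m)$ count the occurrences, in the \emph{whole} test set, of the respective events
    \[
        T,\qquad T\cap\{\rv t=t\},\qquad T\cap\{\rv t=t,\ \rv y_t=1\}.
    \]
    Such counts do not depend on the order of the samples, so each is binomial with $N$ trials. By randomization, the three events have probabilities $\rho$, $p_t\rho$ and $p_tq_t$. The law of large numbers gives, in probability,
    \begin{equation}
        \label{eq:lln}
        \frac{\rv m}N\to\rho,\qquad
        \frac{\rv n_t(\rv m)}N\to p_t\rho,\qquad
        \frac{\rv r_t(\rv m)}N\to p_tq_t.
    \end{equation}

    One step along the list changes each count by at most one, so
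    \begin{equation}
        \label{eq:step}
        |\rv n_t(k)-\rv n_t(\rv m)|\le|k-\rv m|,\qquad
        |\rv r_t(k)-\rv r_t(\rv m)|\le|k-\rv m|.
    \end{equation}
    Both $k/N$ and $\rv m/N$ tend to $\rho$, so $|k-\rv m|/N\to0$. The last two limits in~\eqref{eq:lln} therefore also hold with $k$ in place of $\rv m$. As $p_t\rho>0$, we may take their quotient:
    \[
        \frac1N\Uplift(k)
        =\frac kN\left(\frac{\rv r_0(k)}{\rv n_0(k)}-\frac{\rv r_1(k)}{\rv n_1(k)}\right)
        \longrightarrow\rho\left(\frac{p_0q_0}{p_0\rho}-\frac{p_1q_1}{p_1\rho}\right)
        =q_0-q_1=\Pi(\rho).\qedhere
    \]
\end{proof}

If the test sets consist of the first $N$ terms of a single iid sequence, the strong law of large numbers applies in~\eqref{eq:lln}, and the same proof gives almost sure convergence.

\begin{example}
    Take $N=10\,000$ and $\rho=0.2$, so that $k=2000$. Whatever the model, $\rv m$ is binomial with mean $2000$ and standard deviation $40$. Suppose that $2030$ scores reach the threshold. The counts in the uplift curve are then obtained from the binomial counts by deleting the samples ranked $2001$ to $2030$. After division by $N$, each count changes by at most $0.003$, regardless of the scores, treatments and outcomes of these $30$ samples.
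\end{example}

\subsection{Error on a finite test set}
\label{sec:finite}
Using the variance of a binomial count in place of the law of large numbers makes the argument quantitative.
\begin{theorem}
    \label{thm:finite}
    Under the hypotheses of Theorem~\ref{thm:main}, for every $N\ge1$,
    \[
        \E\left|\frac1N\Uplift(k)-\Pi(\rho)\right|
        \le\frac1N+\frac{2(1+\sqrt N)}{p_0p_1N}
        \le\frac5{p_0p_1\sqrt N}.
    \]
\end{theorem}
The bound involves only the size and the design of the experiment. It is the same for all models and all treatment rates.

\subsection{Convergence of the empirical profit curve}
\label{sec:cost}
\citet[Section~3.5]{verhelst} introduce a cost-sensitive version of the uplift curve and leave its convergence open. It replaces the number of responses by the total observed benefit.
\begin{definition}
    With the notation of Definition~\ref{def:uplift}, the \emph{empirical profit curve} is
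    \[
        \widehat\Pi(j)=j\left(\frac{\rv v_1(j)}{\rv n_1(j)}-\frac{\rv v_0(j)}{\rv n_0(j)}\right),
        \qquad
        \rv v_t(j)=\sum_{i=1}^j\CB_{\rv y^{(i)}t}(\rv x^{(i)})\,\I[\rv t^{(i)}=t].
    \]
\end{definition}
The original definition subtracts the two quotients in the opposite order. Under the unitary value assumption we have $\rv v_t=\rv n_t-\rv r_t$, so it is the order above that recovers the uplift curve when both groups are nonempty.
\begin{theorem}
    \label{thm:cost}
    In Theorem~\ref{thm:main}, replace the unitary value assumption by $\E|\CB_{yt}(\rv x)|<\infty$ for all $y,t\in\{0,1\}$. Then $\widehat\Pi(k)/N\to\Pi(\rho)$ in probability. The convergence is almost sure along a single iid sequence.
\end{theorem}
With the original order of subtraction, the limit is therefore $-\Pi(\rho)$.

\section{Discussion and limitations}
\label{sec:discussion}
The proof is short because it measures the distance between the two cuts in ranks rather than in scores. The $k$th highest score need not converge when the distribution function of the score is flat at level $1-\rho$. In contrast, $|k-\rv m|/N$ always tends to zero, so no case distinction arises. Moreover, the quotients are formed only after their numerators and denominators are known to converge, so their moments are never needed.

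Continuity of the score is used only to obtain~\eqref{eq:rho}. All three theorems thus hold for arbitrary scores, with ties ordered in any way, provided that some threshold selects exactly a proportion $\rho$ of the population.

Our results concern a fixed treatment rate and a model evaluated on independent test data. They do not provide a limiting distribution, and we have not optimized the dependence of Theorem~\ref{thm:finite} on $p_0$ and $p_1$.

\section{Related work}
\label{sec:related}
We first consider work on the uplift curve and its variants, and then the origins of the technique.

\subsection{On the convergence of the uplift curve}
The only earlier proof of Theorem~\ref{thm:main} that we know of is in Appendix~A of \citet{verhelst}. It derives the distribution of $\rv n_1(k)$ given one or two selected treated responders (their Results~2 and~3), controls the empirical threshold with the Glivenko--Cantelli theorem (Result~4), and bounds an inverse binomial moment (Lemma~1). It then computes the mean and variance of $\rv r_1(k)/\rv n_1(k)$ (Lemma~2). Equations~\eqref{eq:lln} and~\eqref{eq:step} replace all five statements. Identity~\eqref{eq:profit} is due to them (their Theorem~1) and was rederived above.

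The counting proof also avoids an inexact step in that variance computation, where the outcomes of two selected samples are treated as independent. For instance, let $N=3$ and $k=2$, let $\rv x$ be uniform on $[0,1]$, and take $\model(x)=x$ and $\rv y_0=\rv y_1=\I[\rv x>1/2]$. A given sample responds with probability $11/16$ conditionally on being selected, but the two selected samples both respond with probability $1/2\ne(11/16)^2$.

Finer properties are known for related estimators, which are normalized differently. \citet{imai} study the bias and variance of a policy evaluation metric with an estimated threshold. \citet{yadlowsky} prove a central limit theorem for rank-weighted treatment effects through the theory of $L$-statistics. \citet{li} obtain a functional limit theorem and uniform confidence bands. These two limit theorems assume some regularity of the mean treatment effect as a function of the score, which Theorem~\ref{thm:main} does not require.

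\subsection{On sums over the top of a ranking}
The counts $\rv n_t(k)$ and $\rv r_t(k)$ are partial sums of induced order statistics, or concomitants, whose limit theory goes back at least to \citet{bhattacharya}. \citet{gribkova} prove the consistency of tail averages of this kind under minimal assumptions, and we claim no novelty for the convergence of such sums in itself. \citet{clemencon} treat similar statistics uniformly over a class of models, using empirical processes.

The closest argument to ours is that of \citet[Lemma~22]{kar}, in the analysis of precision at the top of a ranking. They compare the average of a bounded function over the top fraction of a sample with its counterpart in a finite population, by passing between the sample and population cutoffs and applying Bernstein's inequality. Inequality~\eqref{eq:step} is the same comparison, written for counts. The older idea of nesting a sample of fixed size with one of binomial size appears in \citet{hajek}. Neither work considers treatments or the uplift curve.

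\section{Conclusion}
\label{sec:conclusion}
The convergence of the uplift curve to the causal profit follows from two facts: its counts are binomial at the population threshold, and they change by at most one per rank. The same comparison gives an explicit error bound and extends to individual costs and benefits. Practitioners can therefore use the empirical profit curve, with the sign given here, as a consistent estimate of the profit of a campaign.

\appendix
\section{Proofs of the extensions}
\label{sec:appendix}
We keep the notation $\rv m$ and $q_t$ from the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
    A binomial variable $\rv b$ with $N$ trials has variance at most $N/4$, so $\E|\rv b-\E\rv b|\le\sqrt N/2$. Since $|k-N\rho|\le1$, this gives $\E|k-\rv m|\le1+\sqrt N/2$. Applying the same bound to $\rv n_t(\rv m)$ and $\rv r_t(\rv m)$, and using~\eqref{eq:step}, we obtain
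    \[
        \E|\rv n_t(k)-Np_t\rho|\le1+\sqrt N,\qquad
        \E|\rv r_t(k)-Np_tq_t|\le1+\sqrt N.
    \]
    Let $\rv R_t=\rv r_t(k)/\rv n_t(k)\in[0,1]$. The equality $\rv r_t(k)=\rv R_t\,\rv n_t(k)$ holds even when $\rv n_t(k)=0$. Hence
    \[
        Np_t(\rho\rv R_t-q_t)=\rv R_t\big(Np_t\rho-\rv n_t(k)\big)+\big(\rv r_t(k)-Np_tq_t\big),
    \]
    and so $\E|\rho\rv R_t-q_t|\le2(1+\sqrt N)/(Np_t)$. Finally,
    \[
        \frac1N\Uplift(k)-\Pi(\rho)
        =\Big(\frac kN-\rho\Big)(\rv R_0-\rv R_1)+(\rho\rv R_0-q_0)-(\rho\rv R_1-q_1).
    \]
    The first term is at most $1/N$ in absolute value, and $1/p_0+1/p_1=1/(p_0p_1)$. This proves the first inequality. The second follows from $1\le\sqrt N$ and $p_0p_1\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
    The distribution of $\widehat\Pi(k)$ does not depend on how test sets of different sizes are related. It thus suffices to prove almost sure convergence along a single iid sequence.

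    Fix $t$, and let $\rv z=\CB_{\rv yt}(\rv x)\I[\rv t=t]$, with value $\rv z^{(i)}$ on the $i$th sample. This variable is integrable, and $\rv v_t(\rv m)$ is the sum of $\rv z\I[T]$ over the whole test set. By the strong law of large numbers and randomization, almost surely,
    \[
        \frac{\rv v_t(\rv m)}N\to\E\big[\rv z\I[T]\big]=p_t\,\E\big[\pi_t(\rv x)\I[T]\big].
    \]
    The sums $\rv v_t(k)$ and $\rv v_t(\rv m)$ differ by $|k-\rv m|$ terms. Hence, for every positive integer $L$,
    \[
        \frac{|\rv v_t(k)-\rv v_t(\rv m)|}N
        \le L\,\frac{|k-\rv m|}N+\frac1N\sum_{i=1}^N|\rv z^{(i)}|\,\I[|\rv z^{(i)}|>L].
    \]
    Almost surely, for all $L$ at once, the right-hand side tends to $\E\big[|\rv z|\I[|\rv z|>L]\big]$. This expectation tends to zero as $L\to\infty$, so $\rv v_t(k)/N$ has the same limit as $\rv v_t(\rv m)/N$.

    We also have $\rv n_t(k)/N\to p_t\rho>0$ almost surely, by the strong form of~\eqref{eq:lln} and by~\eqref{eq:step}, neither of which uses the unitary value assumption. Therefore
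    \[
        \frac kN\,\frac{\rv v_t(k)}{\rv n_t(k)}\to\E\big[\pi_t(\rv x)\I[T]\big]\quad\text{almost surely.}
    \]
    Subtracting the case $t=0$ from the case $t=1$ gives the result by~\eqref{eq:profit}, which holds for any integrable costs and benefits.
\end{proof}

\end{document}
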